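# The maximum capacity path interdiction problem with arbitrary monotone costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tayyebi, Mitra & Sefair (2022) solve the continuous maximum capacity path interdiction problem with $O(m^2\log^2 m)$ minimum cut computations, on a network with $n$ nodes and $m$ arcs, provided that costs are linear. We remove this assumption and also reduce the running time. Each arc may have any monotone right-continuous cost function, accessed through two oracles: one evaluates a cost, and the other solves the budget inequality for a given weighted set of arcs. When a call is charged for the number of arcs it involves, our deterministic algorithm finds an exact optimum in $nm^{1+o(1)}$ time. Only $O(n\log^2 n)$ of its calls involve more than one arc. In this oracle model, we prove that $\Omega(n)$ such calls and $\Omega(nm)$ time are necessary, even with randomization. For explicit piecewise-polynomial costs of fixed degree, no oracle is needed and the algorithm is strongly polynomial.

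*Keywords:* Networks; Maximum capacity path; Network interdiction; Nonlinear costs; Oracle complexity

## 1. Introduction

A path in a capacitated network can carry no more than its weakest arc. The maximum capacity path problem asks for a path between two given nodes whose weakest arc is as strong as possible (Pollack, 1960). Tayyebi, Mitra & Sefair (2022) placed this problem in a two-stage game, the continuous maximum capacity path interdiction problem (CMCPIP). An *interdictor* spends a budget on lowering arc capacities, after which a *user* takes the best remaining path. Their main result is an algorithm that makes $O(m^2\log^2 m)$ minimum cut computations when the cost of attacking an arc is proportional to the capacity removed.

Proportional costs are restrictive. An attack may have a setup charge, and the power a jammer needs is generally not proportional to the bandwidth it removes. Proportionality is also essential to their analysis, which applies Newton's method to a concave piecewise-linear function.

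In this paper, we assume only that costs are monotone and right-continuous. They need not be convex, concave or continuous. We access them by evaluation and by solving the problem on parallel arcs, a special case that every exact method must handle. An oracle call is charged for the number of arcs it involves. We obtain three results.

- A deterministic algorithm finds an exact optimum in $nm^{1+o(1)}$ time, with $O(n\log^2 n)$ calls that involve more than one arc (Theorem 2).
- Both bounds are almost optimal in this oracle model. Every algorithm, even a randomized one, needs $\Omega(n)$ such calls and $\Omega(nm)$ time, on sparse as well as dense networks (Theorem 3).
- For explicit piecewise-polynomial costs of fixed degree, the algorithm is strongly polynomial in the usual sense. With a bounded number of pieces per arc, it uses $nm^{1+o(1)}$ arithmetic operations (Corollary 1).

Our algorithm guesses an order of the nodes and examines the cuts formed by its prefixes. With $O(\log m)$ flow computations on small integers, it either proves optimality or finds a pair of nodes that the order has placed incorrectly. The guesses are chosen so that the second outcome occurs only $O(n\log^2 n)$ times.

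Section 2 discusses earlier work, and Section 3 defines the problem and the oracles. Section 4 shows how to find a misplaced pair. Section 5 gives the algorithm, Section 6 proves the lower bound, and Section 7 concludes.

## 2. Literature review

Three lines of work address our problem or a close relative.

- **Fixed and linear costs.** Mohammadi & Tayyebi (2019) treat fixed costs, and Tayyebi et al. (2022) treat linear costs. The second phase of the latter algorithm is a maximum mean-weight cut problem, for which Radzik (1992) proved that $O(m)$ Newton iterations suffice. Together with the $O(nm)$ flow algorithms of King, Rao & Tarjan (1994) and Orlin (2013), this gives $O(nm^2)$ time. It is the best published strongly polynomial bound that we know for linear costs, and Corollary 1 lowers it by a factor of $m^{1-o(1)}$.
- **General costs.** Burkard, Klinz & Zhang (2001) formulate bottleneck capacity expansion with monotone costs and give strongly polynomial algorithms for a subclass. Parametric search (Megiddo, 1983) can handle polynomial costs of fixed degree. It must, however, compare sums of costs at the unknown optimum, and differences of monotone functions can change sign arbitrarily often.
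- **Submodular line search.** Goemans, Gupta & Jaillet (2017) bound the number of Newton iterations by $O(n^2)$ when a submodular function changes linearly in a modular direction.

We borrow several ideas. Recording implications between elements and contracting their cycles comes from submodular minimization (Iwata, Fleischer & Fujishige, 2001). Lee, Sidford & Wong (2015) combined it with cutting planes. The closest method to ours is that of Ene & Nguyen (2026), who keep one cutting plane run alive through all contractions. They minimize a fixed function, whereas our cut function varies in an arbitrary monotone way.

Deriving exact conclusions from approximate flows and large residual capacities follows Orlin (2013) and Dadush, Orlin, Sidford & Végh (2025). It is known that an order can be learned from $O(n\log n)$ counterexamples (Emamjomeh-Zadeh & Kempe, 2017; Alon, Moran & Moran, 2026). We need a fast implementation, which we obtain by specializing the analytic center method of Atkinson & Vaidya (1995).

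## 3. Problem definition and formulation

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs. We assume that it has no isolated nodes and contains a path from the origin $s$ to the destination $t$. Arc $e$ has capacity $c_e>0$ and a cost function $\phi_e:[0,\infty)\to[0,\infty)$, where $\phi_e(z)$ is the cost of bringing its capacity down to $z$. Each $\phi_e$ is nonincreasing, right-continuous, and zero on $[c_e,\infty)$. Given a budget $W\ge0$ and the set $\mathcal P$ of $st$-paths, the interdictor solves

$$
z^*=\min\Big\{\max_{P\in\mathcal P}\min_{e\in P}z_e\;:\;\sum_{e\in A}\phi_e(z_e)\le W,\quad 0\le z_e\le c_e\ \ \forall e\in A\Big\}.\tag{1}
$$

**Example 1.** The CMCPIP of Tayyebi et al. (2022) has $\phi_e(z)=w_e(c_e-z)$ for $z<c_e$. Problem (1) also admits fixed costs $\phi_e(z)=r_e$ and combinations such as $\phi_e(z)=r_e+w_e(c_e-z)^2$ on this range. Different arcs may use different forms.

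The costs are accessed through two oracles.

- $\mathrm{Value}(e,z)$ returns $\phi_e(z)$ and, if $z>0$, the left limit $\phi_e(z-)$. This call has size one.
- $\mathrm{Root}(\mu,b)$, for $\mu\in\mathbb Z_{\ge0}^A$ and $b\ge0$, returns $\min\{z\ge0:\sum_e\mu_e\phi_e(z)\le b\}$. Its size is the number of nonzero entries of $\mu$.

The minimum exists by right-continuity. A Root call is Problem (1) on a network that consists of $\mu_e$ parallel copies of each arc $e$. We write $\mathrm{Root}(e,b)$ when $\mu$ is the unit vector of $e$. Running time counts arithmetic operations, comparisons, and the sizes of calls. The notation $\tilde O$ hides powers of $\log m$.

A *cut* is a set $S\subset V$ with $s\in S$ and $t\notin S$, and $\delta(S)$ is the set of arcs leaving it. Define

$$
\phi(S,z)=\sum_{e\in\delta(S)}\phi_e(z),\qquad z^S=\min\{z\ge0:\phi(S,z)\le W\}.
$$

We call $S$ *affordable at $z$* if $\phi(S,z)\le W$. The following observation was made for linear costs by Tayyebi et al. (2022, Theorems 1 and 2).

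**Lemma 1.** *The optimal value is $z^*=\min_S z^S$. If $S$ is affordable at $z^*$, then an optimal attack sets $z_e=\min\{c_e,z^*\}$ on $\delta(S)$ and $z_e=c_e$ elsewhere.*

**Proof.** If $S$ is affordable at $z$, lowering the arcs of $\delta(S)$ to at most $z$ is feasible and has value at most $z$. Conversely, take a feasible attack of value $z$, and let $S$ be the set of nodes reachable from $s$ on arcs with $z_e>z$. Then $S$ is a cut and $z_e\le z$ on $\delta(S)$. Monotonicity gives $\phi(S,z)\le\sum_e\phi_e(z_e)\le W$. □

## 4. Problem properties

### 4.1. Implications and chains of cuts

**Definition 1.** An *incumbent* is a pair $(\bar S,\bar z)$ with $\bar S$ affordable at $\bar z$. A cut $S$ is *improving* if $z^S<\bar z$. A pair of nodes $(u,v)$ is an *implication* if every improving cut that contains $u$ also contains $v$.

Whenever we find a cut that is affordable at some $z<\bar z$, it replaces the incumbent. Implications remain valid under this update. If no improving cut exists, then $\bar z=z^*$.

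Let $R$ be a set of implications that contains $R_0=\{(v,s),(t,v):v\in V\}$. The strongly connected components of $(V,R)$ are the *blocks*, and the node of least index in a block is its *representative*. A cut is *closed* if no pair of $R$ leaves it. Every improving cut is closed, and every closed cut is a union of blocks. In particular, the incumbent is optimal if there is only one block.

Given an order $B_1,\dots,B_p$ of the blocks, call an arc or a pair $(u,v)$ *forward* if the block of $u$ strictly precedes the block of $v$. For the rest of this section, assume that $p\ge2$ and that no pair of $R$ is forward. Then $s\in B_1$ and $t\in B_p$, and the sets $S_j=B_1\cup\dots\cup B_j$, $1\le j<p$, are closed cuts. Our goal is to prove optimality or to find a forward implication.

Let $\mu_e$ be the number of cuts $S_j$ that arc $e$ leaves, and compute

$$
\zeta=\mathrm{Root}\big(\mu,(p-1)W\big).\tag{2}
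$$

This number has two properties:

$$
\text{some }S_j\text{ is affordable at }\zeta,\qquad \sum_{j=1}^{p-1}\phi(S_j,z)>(p-1)W\quad\text{for }0\le z<\zeta.\tag{3}
$$

After updating the incumbent, we have $\bar z\le\zeta$. If $\zeta=0$, the problem is solved, so assume $\zeta>0$. Put $x_e=\phi_e(\zeta-)$ and $x(S)=\sum_{e\in\delta(S)}x_e$, and define

$$
\sigma_j=x(S_j)-W\ \ (1\le j<p),\qquad \sigma=\max_j\sigma_j,\qquad g_j=\sigma_j-\sigma_{j-1}\ \ (1<j<p),
$$

$$
D=-\sigma_1+\sum_{1<j<p}\max\{-g_j,0\}.
$$

Taking left limits in (3) gives $\sum_j\sigma_j\ge0$. Hence $\sigma\ge0$ and

$$
\sum_j|\sigma_j|\le2\sum_j\max\{\sigma_j,0\}\le2n\sigma,\qquad |D|\le2\sum_j|\sigma_j|\le4n\sigma.\tag{4}
$$

**Definition 2.** For $0\le z<\zeta$, the network $N_z$ has the blocks as nodes, source $B_1$, sink $B_p$, and four types of arcs.

- (a) For each $e\in A$ between distinct blocks, an arc of capacity $x_e$ from the later block to the earlier one.
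- (b) For $1<j<p$, an arc $(B_j,B_p)$ of capacity $g_j$ if $g_j>0$, and an arc $(B_1,B_j)$ of capacity $-g_j$ if $g_j<0$.
- (c) For each $e\in A$ between distinct blocks, an arc in the direction of $e$ with capacity $\phi_e(z)-x_e\ge0$.
- (d) For each pair of $R$ between distinct blocks, an arc of infinite capacity in the same direction.

We write $N_z(S)$ for the total capacity leaving a union of blocks $S$.

**Lemma 2.** *Every closed cut $S$ satisfies $x(S)\ge W-D$ and, for $0\le z<\zeta$,*

$$
\phi(S,z)-W=N_z(S)-D.
$$

**Proof.** Put flow $x_e$ on each forward arc of $G$ and zero on the other arcs. The net outflow of $S_j$ is $x(S_j)$. Thus $B_1$ has net outflow $W+\sigma_1$, and $B_j$ has net outflow $g_j$ for $1<j<p$. Summing over the blocks of $S$ gives

$$
x(S)-W=\sigma_1+\sum_{\substack{1<j<p\\B_j\subseteq S}}g_j+\sum_{\substack{e\text{ forward}\\e\text{ enters }S}}x_e+\sum_{\substack{e\text{ not forward}\\e\text{ leaves }S}}x_e .
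$$

The last two sums equal the capacity of the type (a) arcs leaving $S$. The type (b) arcs leaving $S$ have capacity $\sum_{B_j\subseteq S}g_j+\sum_j\max\{-g_j,0\}$, with both sums over $1<j<p$. Types (a) and (b) therefore contribute $x(S)-W+D$, which must be nonnegative. Type (c) contributes $\phi(S,z)-x(S)$, and no type (d) arc leaves $S$. □

Lemma 2 and (4) replace the budget $W$ by a threshold $D$ of size at most $4n\sigma$, however small $\sigma$ may be. This will let us work with small integers. We first settle two degenerate cases.

**Lemma 3.** *If $D<0$, the incumbent is optimal. If $\sigma=0$, some forward arc $e$ has $\mathrm{Root}(e,x_e)=\zeta$, and every such arc is an implication.*

**Proof.** An improving cut $S$ is closed and has $z^S<\zeta$. Lemma 2 gives

$$
W\ge\phi(S,z^S)\ge x(S)\ge W-D,
$$

which is impossible if $D<0$.

Suppose that $\sigma=0$. By (4), $D$ and all the $\sigma_j$ are zero. The inequalities above are then equalities, so $\phi_e(z^S)=x_e$ for every $e\in\delta(S)$. Consequently, an arc with $\mathrm{Root}(e,x_e)=\zeta$ leaves no improving cut, and is an implication.

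We always have $\mathrm{Root}(e,x_e)\le\zeta$. Suppose that the inequality is strict for every forward arc, and let $z<\zeta$ be the largest of these values. Then $\sum_j\phi(S_j,z)\le\sum_jx(S_j)=(p-1)W$, which contradicts (3). □

### 4.2. Finding a forward implication

Now assume $\sigma>0$ and $D\ge0$. Let $q\le2m+n+|R|$ be the number of arcs of $N_z$, which does not depend on $z$. Set

$$
\eta=\frac{\sigma}{2q^2},\qquad K=10nq^2,\qquad d=\lfloor D/\eta\rfloor .
$$

By (4), we have $d+2q^2\le K$. For each $e\in A$ and $1\le i\le K$, define

$$
\tau_{e,i}=\mathrm{Root}(e,x_e+i\eta)\le\zeta .
$$

For fixed $e$, these numbers form a nonincreasing list. Moreover, $\phi_e(z)>x_e+i\eta$ holds exactly when $z<\tau_{e,i}$.

**Definition 3.** The integer network $\hat N_z$ has the same arcs as $N_z$. An arc of type (a) or (b) with capacity $\alpha$ receives capacity $\min\{K,\lfloor\alpha/\eta\rfloor\}$. The type (c) arc of $e$ receives capacity $|\{i:\tau_{e,i}>z\}|$, and type (d) arcs receive capacity $K$. A number $z\in[0,\zeta)$ *passes* if the minimum cut of $\hat N_z$ has capacity at most $d-q$. Otherwise it *fails*.

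Each of these integers, including $d$, can be found by binary search in $\{0,\dots,K\}$. An arc with original capacity $\alpha$ and integer capacity $\hat\alpha$ has $\eta\hat\alpha\le\alpha$. If $\hat\alpha<K$, it also has $\alpha\le\eta(\hat\alpha+1)$. Summing these inequalities gives the following property.

**Property 1.** *Every cut $S$ that is a union of blocks satisfies $\eta\hat N_z(S)\le N_z(S)$. If $\hat N_z(S)<K$, then $S$ is closed and $N_z(S)\le\eta(\hat N_z(S)+q)$.*

**Lemma 4.** *With $O(\log(mK))$ maximum flow computations in networks $\hat N_z$, we can find either a cut affordable at zero, or numbers $0\le z_0<z_1\le\zeta$ such that:*

1. *$z_0$ fails;*
2. *$\hat N_z=\hat N_{z_0}$ for all $z\in[z_0,z_1)$;*
3. *a known cut is affordable at $z_1$.*

*Each flow computation is accompanied by $O(m\log K)$ calls of size one and $O((m+q)\log K)$ other operations.*

**Proof.** If $z$ passes, a minimum cut $S$ of $\hat N_z$ is closed and has $N_z(S)\le\eta d\le D$, by Property 1. Lemma 2 then shows that $S$ is affordable at $z$.

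Test $z=0$ first. If it fails, start from $z_0=0$ and $z_1=\zeta$, which satisfy conditions 1 and 3. While some $\tau_{e,i}$ lies in $(z_0,z_1)$, test one such number. It replaces $z_1$ if it passes, and $z_0$ if it fails. When none remains, condition 2 holds by Definition 3.

To select the test point, use the standard rule for sorted lists (cf. Frederickson & Johnson, 1982). In each list, locate the entries in $(z_0,z_1)$ by binary search, and take their median. Test the weighted median of these medians, weighting each by the number of entries it represents. At least a quarter of the remaining entries are at most the test point, and at least a quarter are at least the test point. Each test therefore discards a quarter of them, and there are initially at most $mK$. □

In the second outcome of Lemma 4, we update the incumbent so that $\bar z\le z_1$. Let $f$ be a flow in $\hat N_{z_0}$ whose value $|f|$ is the smaller of $d$ and the maximum flow value. It takes one more flow computation, with an arc of capacity $d$ placed before the source.

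**Lemma 5.** *Choose $j$ with $\sigma_j=\sigma$. Some residual arc of $f$ leaving $S_j$ has residual capacity at least $q$. The representatives of its ends form a forward implication.*

**Proof.** Since $z_0$ fails, $d-q+1\le|f|\le d$. The total residual capacity leaving a cut $S$ is $\hat N_{z_0}(S)-|f|$.

By Lemma 2, $N_{z_0}(S_j)\ge D+\sigma\ge\eta(d+2q^2)$. Property 1 and the inequality $K\ge d+2q^2$ give $\hat N_{z_0}(S_j)\ge d+2q^2-q$. The residual capacity leaving $S_j$ is thus at least $2q^2-q\ge q^2$. At most $q$ residual arcs leave $S_j$, so one of them has capacity at least $q$. This arc is forward because it leaves $S_j$.

Now let $S$ be an improving cut and put $z=\max\{z^S,z_0\}$. Then $z\in[z_0,z_1)$, and $S$ is closed and affordable at $z$. Hence

$$
\hat N_{z_0}(S)=\hat N_z(S)\le N_z(S)/\eta\le D/\eta .
$$

By integrality, $\hat N_{z_0}(S)\le d$, so the residual capacity leaving $S$ is at most $q-1$. The arc found above cannot leave $S$. □

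The values of all the cuts $S_j$ at a given point can be computed together, by prefix sums, in $O(m)$ time. We can therefore summarize this section as follows.

**Theorem 1.** *Suppose that $|R|=\tilde O(m)$ and that the blocks are ordered with no forward pair in $R$. We can either solve Problem (1), or update the incumbent and find a forward implication. This takes the single call (2), $O(m\log^2m)$ calls of size one, $O(\log m)$ maximum flow computations, and $\tilde O(m)$ other operations. The flow networks have $\tilde O(m)$ arcs and integer capacities at most $m^{O(1)}$.*

## 5. Polynomial-time solution algorithm

### 5.1. Choosing the order

We obtain orders by sorting the coordinates of a vector $y\in(0,1)^V$. A *report* is a pair $(u,v)$ of distinct nodes with $y_u\le y_v$ at the time it is made. It signals that $u$ should have come after $v$, and we may change $y$ in response.

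We use the following result of Chuzhoy et al. (2020, Corollary 6.9). Let $H$ be the Laplacian of a graph with $k$ edges and polynomially bounded weights, and let $g$ be in its range. For fixed $\epsilon>0$, a vector $\xi$ with $\|\xi-H^+g\|_H\le\epsilon\|H^+g\|_H$ can be computed deterministically in $k^{1+o(1)}$ time. We call this a *Laplacian solve*.

**Lemma 6.** *The vector $y$ can be maintained deterministically so that every sequence of reports forming an acyclic digraph has length $O(n\log^2n)$. The total work is $O(n\log^2n)$ Laplacian solves on graphs with $O(n\log n)$ edges, and $\tilde O(n^2)$ other operations.*

**Proof.** The procedure is a version of the method of Atkinson & Vaidya (1995). It stores strict linear inequalities $h_i(y)>0$, each with a gradient $a_i$ and a reference value $\kappa_i>0$. The $2n$ box inequalities $y_v>0$ and $1-y_v>0$ are permanent and have $\kappa_i=1$. Define

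$$
F(y)=\sum_i\ln\frac{\kappa_i}{h_i(y)},\qquad \Phi=\min F,\qquad H=\nabla^2F(y)=\sum_i\frac{a_ia_i^{\mathsf T}}{h_i(y)^2}.
$$

Let $\|\xi\|_y=(\xi^{\mathsf T}H\xi)^{1/2}$, $\|a\|_y^*=(a^{\mathsf T}H^{-1}a)^{1/2}$ and $\lambda=\|\nabla F(y)\|_y^*$. We use three standard facts about logarithmic barriers (Nesterov, 2004, Section 4.1), in which $r=\|y'-y\|_y$:

$$
F(y')\ge F(y)+\nabla F(y)^{\mathsf T}(y'-y)+r-\ln(1+r)\quad\text{if }y'\text{ is feasible},\tag{5}
$$

$$
y'\text{ is feasible and }F(y')\le F(y)+\nabla F(y)^{\mathsf T}(y'-y)+r^2\quad\text{if }r\le1/2,\tag{6}
$$

$$
F(y)-\Phi\le-\lambda-\ln(1-\lambda)\quad\text{if }\lambda<1.\tag{7}
$$

Call $y$ *centered* if $\lambda\le1/5$. We start from $y=(1/2,\dots,1/2)$ and restore centering after every step. For the vector $a$ involved in a step, let $\rho=\|a\|_y^*$, and let $\hat\rho\in[\rho/2,\rho]$ be an estimate of it. There are three kinds of steps.

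- **Insertion.** After a report $(u,v)$, let $a=\mathbf e_u-\mathbf e_v$. Store the inequality $h(y')=a^{\mathsf T}(y'-y)+\hat\rho>0$, with $\kappa=8\hat\rho$.
- **Doubling and deletion.** Before accepting another report, repeat the following while some $h_i(y)>2\kappa_i$. Choose $i$ that maximizes $h_i(y)/\kappa_i$, and let $a=a_i$. If $\hat\rho>h_i(y)/10$, double $\kappa_i$. Otherwise, delete inequality $i$.

A box inequality is never chosen, because its ratio is below one.

*Each step raises $\Phi$ by at least $1/2$.* Doubling raises it by $\ln2$. For an insertion, $h(y')\le\rho(1+r)$ and $\kappa\ge4\rho$. By (5), every feasible $y'$ satisfies

$$
F_{\rm new}(y')\ge F(y)+\tfrac45r-2\ln(1+r)+\ln4\ge F(y)+\tfrac34,
$$

where the middle expression is smallest at $r=3/2$.

For a deletion, $\rho\le h_i(y)/5$, and so $H_{\rm new}\succeq\frac{24}{25}H$. The gradient changes by $a_i/h_i(y)$, which gives $\lambda_{\rm new}\le\frac25\sqrt{25/24}<0.41$. Since $F_{\rm new}(y)>F(y)+\ln2$, inequality (7) yields $\Phi_{\rm new}>F(y)+\ln2-0.12>\Phi+1/2$.

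*The reference values are polynomially bounded.* Consider any finite initial part of the execution. Let $T$ be the largest number of inequalities stored at one time during it. By acyclicity, there is a vector $y^*$ with coordinates $1/(n+1),\dots,n/(n+1)$ such that $y_u^*>y_v^*$ for each report $(u,v)$. Reports have $a^{\mathsf T}y\le0$ when they are made, so every stored inequality has $h_i(y^*)\ge1/(2n)$.

The box gives $H\succeq8I$, so $\rho\le1/2$. It follows that $h_i\le3$ on the box and that $\kappa_i\le4$.

At a centered point, put $r_i=h_i(y^*)/h_i(y)>0$. Then

$$
\sum_i(r_i-1)=-\nabla F(y)^{\mathsf T}(y^*-y)\le\tfrac15\Big(\sum_i(r_i-1)^2\Big)^{1/2}\le\tfrac15\sum_i(r_i+1).
$$

Thus $\sum_ir_i\le3T/2$ and $h_i(y)\ge1/(3nT)$. This gives $H\preceq18n^2T^3I$ and $\rho^2\ge1/(9n^2T^3)$. Every reference value therefore satisfies $\kappa_i^2\ge1/(n^2T^3)$.

*Few inequalities are stored.* Take a moment when $T$ inequalities are stored. Number the $T-2n$ non-box inequalities in the order in which their current reference values were set, and put

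$$
M_j=2I+\sum_{i=1}^{j}\frac{a_ia_i^{\mathsf T}}{\kappa_i^2}.
$$

When $\kappa_j$ was set, inequalities $1,\dots,j-1$ were already stored with their current reference values. All ratios $h_i(y)/\kappa_i$ were then at most $\gamma$, where $\gamma=2$ for an insertion and $\gamma$ is the maximum ratio for a doubling. At that time $H\succeq M_{j-1}/\gamma^2$, and hence $a_j^{\mathsf T}M_{j-1}^{-1}a_j\ge\rho^2/\gamma^2$.

An insertion has $\rho/\gamma\ge\kappa_j/16$. A doubling has $\rho/\gamma>h_j(y)/(10\gamma)=\kappa_j/20$. In both cases,

$$
\det M_j=\big(1+a_j^{\mathsf T}M_{j-1}^{-1}a_j/\kappa_j^2\big)\det M_{j-1}\ge\tfrac{401}{400}\det M_{j-1}.
$$

The eigenvalues of $M_{T-2n}$ are at most $2n^2T^4$. Therefore $(401/400)^{T-2n}\le(n^2T^4)^n$, which implies $T=O(n\log n)$.

Initially $\Phi\ge0$, and at all times $\Phi\le F(y^*)\le T\ln(8n)$. There are consequently $O(n\log^2n)$ steps, and at most that many reports.

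*Each step needs $O(1)$ Laplacian solves.* The matrix $H$ is a Laplacian with one row and column removed: the box inequalities correspond to edges to an additional grounded node. Given $g$, a solve with $\epsilon=1/100$ returns $\xi$ such that

$$
0.99\,(\|g\|_y^*)^2\le g^{\mathsf T}\xi\le1.01\,(\|g\|_y^*)^2,\qquad\|\xi\|_y\le1.01\,\|g\|_y^*.
$$

Taking $g=a$, we obtain a dyadic estimate $\hat\rho$ by $O(\log n)$ bisection steps.

To restore centering, take $g=\nabla F(y)$. If $g^{\mathsf T}\xi\le1/30$, then $y$ is centered. Otherwise $\lambda>1/6$, and we move to $y-\xi/(40\hat\lambda)$ for an estimate $\hat\lambda\in[\lambda/2,\lambda]$. By (6), this lowers $F$ by at least $1/400$. The bounds above show that $F(y)-\Phi$ is at most $\ln8$ after an insertion and at most $0.12$ after a deletion. A constant number of moves therefore suffices.

Each move changes the $h_i(y)$ by a bounded factor, so they stay above $n^{-O(1)}$. Rounding $y$ to $O(\log n)$ bits after each move, with a large enough constant, changes $F$ by less than $1/1000$. Thus all weights are polynomially bounded and all stored numbers have $O(\log n)$ bits. □

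### 5.2. The algorithm

Algorithm 1 alternates between two phases. Phase I finds an order that agrees with the known implications, and Phase II applies Theorem 1 to it.

---

**Algorithm 1.** Interdiction with monotone costs.

**Input:** Graph $G$, nodes $s$ and $t$, capacities, budget $W$, and the cost oracles.
**Output:** The optimal value and an optimal attack.

1. Set $\bar S=\{s\}$, $\bar z=\max_ec_e$ and $R=R_0$. Start the procedure of Lemma 6.
2. **While** $(V,R)$ has at least two blocks, perform Lines 3–9.
3. **Phase I.** Sort the blocks by increasing $y$-value of their representatives, breaking ties by node index.
4. If some $(u,v)\in R$ is forward, report the representatives of $u$ and $v$, and return to Line 3.
5. **Phase II.** Compute $\zeta$ by (2) and update the incumbent. If $\zeta=0$, go to Line 10.
6. Compute $x$, $\sigma$ and $D$. If $D<0$, go to Line 10.
7. If $\sigma=0$, find a forward implication by Lemma 3.
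8. If $\sigma>0$, run the search of Lemma 4 and update the incumbent. Then go to Line 10 if $\bar z=0$, and otherwise find a forward implication by Lemma 5.
9. Add the implication to $R$ and recompute the blocks.
10. **Return** $\bar z$ and the attack on $\delta(\bar S)$ given by Lemma 1.

---

**Theorem 2.** *Algorithm 1 solves Problem (1) exactly. It uses:*

- *$O(n\log^2n)$ Root calls of size greater than one;*
- *$O(nm\log^4m)$ calls of size one;*
- *$O(n\log^3m)$ maximum flow computations, each with $\tilde O(m)$ arcs and integer capacities at most $m^{O(1)}$;*
- *$O(n\log^2n)$ Laplacian solves, each with $O(n\log n)$ edges;*
- *$\tilde O(nm)$ other operations.*

*It can be implemented deterministically in $nm^{1+o(1)}$ time.*

**Proof.** By Section 4, every pair added to $R$ is an implication, and the algorithm reaches Line 10 only when no improving cut exists. Its output is then optimal by Lemma 1.

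A pair $(u',v')$ reported in Line 4 has $y_{u'}\le y_{v'}$, as required. At that moment $v'$ is reachable from $u'$ in $(V,R)$. The reverse is false, because the two nodes lie in different blocks. Suppose that the reports contained a cycle, and let $(u',v')$ be its most recent report. Since $R$ only grows, the other reports would have made $u'$ reachable from $v'$, a contradiction. The reports are therefore acyclic, and Lemma 6 bounds their number by $O(n\log^2n)$.

Line 9 changes the blocks at most $n-1$ times. When it does not change them, the next execution of Line 3 produces the same order as before. The new implication is forward in that order, so a report follows. Hence there are $O(n\log^2n)$ iterations, and $|R|=O(n\log^2n)$ throughout.

Each execution of Lines 3, 4 and 9 takes $\tilde O(n)$ time outside the procedure of Lemma 6. The stated counts now follow from Theorem 1, Lemma 6 and $n\le2m$.

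Finally, a maximum flow in a network with $k$ arcs and integer capacities at most $U$ can be computed deterministically in $k^{1+o(1)}\log U$ time (van den Brand et al., 2023, Theorem 1.1). Each flow computation, Laplacian solve and oracle call thus costs at most $m^{1+o(1)}$, and calls of size one cost one unit. □

**Corollary 1.** *Suppose that the costs in Problem (1) are explicitly given piecewise-polynomial functions of fixed maximum degree, with rational data and $L$ pieces in total. Jumps are allowed. An optimal cut, and an exact description of $z^*$ as an algebraic number, can be found in strongly polynomial time with*

$$
O\big(L\log L+nm^{1+o(1)}\log^2L\big)
$$

*arithmetic operations and comparisons. In particular, CMCPIP with linear costs is solvable in $nm^{1+o(1)}$ time.*

**Proof.** Sort all breakpoints once. For the call (2), a binary search over them takes $O(m\log^2L)$ operations. Unless the answer is zero, it finds consecutive breakpoints between which the weighted cost is a single polynomial, and such that the answer is the right endpoint or the unique point between them where this polynomial equals $(p-1)W$. A call of size one needs $O(\log L)$ comparisons.

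The numbers $x_e$, $\sigma_j$, $g_j$, $D$ and $\eta$ are polynomials of fixed degree in $\zeta$, and we store their rational coefficients. Each $\tau_{e,i}$ is a breakpoint or the unique solution, in a known interval, of an equation $Q_1(z)=Q_2(\zeta)$ between polynomials of fixed degree. Every comparison is therefore a first-order statement of bounded size about a bounded number of rational parameters. By quantifier elimination (Tarski, 1951), it can be decided with $O(1)$ arithmetic operations and comparisons on those parameters.

An iteration computes these parameters from the input and the order of the blocks. The old value $\bar z$ enters only in comparisons. Encoding lengths thus remain polynomial and do not accumulate between iterations. □

**Remark 1.** Randomization reduces the bound of Theorem 2 to $\tilde O(nm)$ expected time. It suffices to substitute the near-linear Laplacian solver of Spielman & Teng (2014) and the flow algorithm in the recent preprint of Wice (2026, Corollary 5.1). The latter takes $O(k\log^{O(1)}(nU))$ expected time. Theorem 2 does not depend on that preprint.

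**Remark 2.** The multiplicities in (2) can be avoided by randomization. Section 4 uses only (3), which also holds for $\zeta=\min_jz^{S_j}$. At a trial value $z>0$, we have $z^{S_j}<z$ exactly when either $\phi(S_j,z-)<W$, or $\phi(S_j,z-)=W$ and every $e\in\delta(S_j)$ has $\mathrm{Root}(e,\phi_e(z-))<z$. Prefix sums identify all such $j$ in $O(m)$ time. Moving repeatedly to $z^{S_j}$ for a uniformly chosen such $j$ finds the minimum in $O(\log n)$ expected steps. Thus, apart from calls of size one, it suffices to compute $z^S$ for an expected $O(n\log^3n)$ cuts.

## 6. A lower bound in the oracle model

We now show that the running time in Theorem 2 is optimal up to a factor of $m^{o(1)}$, and that its number of calls of size greater than one is optimal up to a factor of $O(\log^2n)$. We consider algorithms that access the costs only through Value and Root. They may flip coins, and we require only that the numbers of calls and coin flips have some finite bound on each graph.

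**Theorem 3.** *Let $1\le k\le\ell\le k^2$ be integers. There is a simple digraph with $n=3k+2$ nodes and $m=4k+\ell$ arcs with the following property. Suppose that an algorithm returns $z^*$ with probability at least $2/3$ for all continuous piecewise-linear costs on this graph. Then, on some such instance, its expected number of Root calls of size at least $\ell$ is at least $k/3$. Its expected running time is therefore at least $nm/75$.*

**Proof.** *The network.* The nodes are $s$, $t$, $v_1,\dots,v_k$, and two sets $X$ and $Y$ of size $k$. There are arcs $(s,v_i)$ and $(v_i,t)$ for each $i$, and $\ell$ *core* arcs from $X$ to $Y$. There are also *guard* arcs from $s$ to each node of $X$ and from each node of $Y$ to $t$. All capacities equal one, and $W=(k+\ell)/2$. On $[0,1]$, guard arcs cost $4(k+\ell)(1-z)$, and all other arcs initially cost $1-z$.

No cut with a guard arc is affordable at any $z\le3/4$. Every other cut is left by all core arcs and by one arc at each $v_i$. Hence $z^*$ is the solution of

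$$
\sum_{e\text{ core}}\phi_e(z)+\sum_{i=1}^k\min\{\phi_{(s,v_i)}(z),\phi_{(v_i,t)}(z)\}=W\tag{8}
$$

whenever this solution lies in $(1/4,3/4)$. Initially, $z^*=1/2$.

*The invariant.* There are finitely many sequences of coin flips, and each defines a deterministic *run*. We simulate all runs on one instance, which we modify as we proceed. The *point* of a Value call is its argument, and the point of a Root call is its result. We treat the output of a run as the point of one last Value call. A Root call is *large* if it involves every core arc.

Throughout, the costs are continuous, piecewise linear and strictly decreasing on $[0,1]$. We also maintain an open interval $I\subseteq(1/4,3/4)$ around $z^*$ such that:

- no answered call has its point in $I$;
- every non-guard cost is affine with slope $-1$ on $I$;
- the two arcs at each node $v_i$ not yet *used* have equal costs on $I$.

A call whose point differs from $z^*$ can be answered, after which we shrink $I$ to exclude that point.

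To modify the instance, choose a continuous piecewise-linear function $\beta\ge0$ that vanishes outside $I$ and equals one on a smaller open interval $I'$ around $z^*$. We add $\pm\epsilon\beta$ to some costs and replace $I$ by $I'$. For small enough $\epsilon>0$, the costs remain strictly decreasing and the solution of (8) stays in $I'$. The costs at the points of answered calls do not change. By continuity and strict monotonicity, all earlier answers remain correct.

*Calls that are not large.* Suppose that such a call has point $z^*$. Add $\epsilon\beta$ to a core arc, chosen outside the support of the call if it is a Root call. The point of the call stays fixed, while $z^*$ increases by $\epsilon/(k+\ell)$. We can now answer the call.

There are finitely many calls in total. We therefore reach a state in which every run has either finished or is waiting at a large call with point $z^*$. All finished runs return a wrong value on the current instance. The waiting runs must thus have total probability at least $2/3$.

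*Large calls.* Take an unused node $v_i$ and mark it as used. Add $\epsilon\beta$ to the cost of one of its arcs and subtract $\epsilon\beta$ from the other. Whichever arc is raised, (8) shows that $z^*$ decreases by $\epsilon/(k+\ell)$.

For a waiting call, raising the arc with the larger multiplicity does not decrease its weighted cost anywhere, so its point does not decrease. If the multiplicities are equal, either choice has this effect. Consequently, one of the two choices lets us answer the large calls of runs with total probability at least $1/3$. Make that choice and resume the simulation.

We can repeat this argument $k$ times. All answers are correct for the final instance, on which the expected number of large calls is at least $k/3$. Each has size at least $\ell$. Since $k\ge n/5$ and $\ell\ge m/5$, the time bound follows. □

The same asymptotic bounds hold for finding an optimal cut, because one further Root call on that cut returns $z^*$.

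## 7. Final remarks

Linearity of the costs is not needed for an exact and efficient solution of CMCPIP. For any monotone right-continuous costs, the problem on a general network reduces to $O(n\log^2n)$ instances on parallel arcs, together with single-arc calls and work that total $nm^{1+o(1)}$. Theorem 3 shows that little can be saved when the costs are available only through the two oracles.

The lower bound does not apply to linear or other explicitly given costs, and we do not claim that Corollary 1 is optimal for them. Our results are worst-case bounds that rely on asymptotically fast flow and Laplacian algorithms, and we have not tested the method computationally. Within the oracle model, it remains to close the gap between $\Omega(n)$ and $O(n\log^2n)$ calls of size greater than one.
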